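# The Product Condition Characterizes Cutoff for Lamplighter Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lamplighter moves on a finite set according to a Markov chain and randomizes the lamp at every vertex it visits. When the base chain is lazy and reversible, the lamplighter's relaxation time has the order of the maximal hitting time $t_{\rm hit}$, and its mixing time has the order of the cover time $t_{\rm cov}$. Peres's product condition, which is necessary for total variation cutoff, therefore reads $t_{\rm hit}=o(t_{\rm cov})$. Its sufficiency has been known only for special families of base graphs. We prove that it is sufficient for every lazy reversible base chain. The cutoff window is $O(\sqrt{t_{\rm hit}t_{\rm cov}})$, and this order is attained. Sufficiency extends to non-reversible base chains that mix in time $o(t_{\rm cov})$. The proof also shows that, for any finite irreducible chain, the time at which any increasing property of the visit counts first holds is exponentially concentrated.

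## 1 Introduction

A sequence of Markov chains has *cutoff* if its total variation distance to equilibrium falls from near 1 to near 0 in a time negligible compared with the mixing time. For reversible chains, cutoff forces the relaxation time to be negligible compared with the mixing time. This is the *product condition*. Peres proposed in 2004 that it should also be sufficient in natural families of chains. Examples of Aldous and Pak show that it is not sufficient in general (see Levin and Peres, 2017, Chapter 18).

Lamplighter chains are a natural family in which to ask the question. Peres and Revelle (2004) showed that their relaxation and mixing times are comparable to the hitting and cover times of the base graph. Cutoff has since been established over tori, locally transient graphs and certain fractals. Each of these proofs describes the unvisited set finely enough to compute the mixing time, and no such description is available on a general graph. We ask:

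> **Does $t_{\rm hit}=o(t_{\rm cov})$ imply cutoff for the lamplighter over every base graph?**

Aldous (1991) proved that this condition makes the cover time concentrate. That does not answer the question, because the lamps can look uniform well before the graph is covered. An unvisited lamp is off, but so are many visited lamps. What is needed is a sharp threshold for detecting the unvisited set in this noise, without knowing the optimal test or where the threshold lies.

We work through three settings.

- **(a) Observed range.** The visits of the base chain are seen directly.
- **(b) Lamps only.** Only the lamps are seen.
- **(c) Full chain.** The lamps and the lamplighter's position are seen.

### 1.1 Main results

**Theorem 1.1 (informal; formal versions: Theorem 5.2, Corollary 5.3 and Theorem 6.1).** *Lamplighter chains over lazy reversible base chains have cutoff if and only if $t_{\rm hit}=o(t_{\rm cov})$. The window is $O(\sqrt{t_{\rm hit}t_{\rm cov}})$.*

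Parts of our argument resemble the coupling with which Rajaraman, Yang, Jiao and Ramchandran (2020) analyze the imitation of a stochastic expert. They draw the expert's actions in advance into a table. A learner that replays the first recorded visit to each state agrees with the table on visited states and uses a default elsewhere. An oracle that reads the table everywhere has exactly the expert's law.

The resemblance appears in two places. First, the lamps have the structure of that learner, and a stationary configuration has the structure of that oracle. Second, a recorded trajectory read from its first visit to a state $x$ is an exact sample of a trajectory started at $x$. Waiting for that visit costs at most $t_{\rm hit}$ in expectation. This observation leads to the following result.

**Theorem 1.2 (informal; formal version: Theorem 4.1).** *For any finite irreducible chain, let $T$ be the first time that an increasing property of the visit counts holds. Then $\sqrt T$ has Gaussian tails on the scale $\sqrt{t_{\rm hit}}$.*

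To pass from visits to lamps, we smooth the optimal test by averaging it over a short simulated run. The smoothed statistic is almost a function of the unvisited set alone, so Theorem 1.2 applies to it.

**Theorem 1.3 (informal; formal version: Theorem 5.1).** *Over any finite irreducible chain, the distance of the lamps from uniform falls from near 1 to near 0 in $O(\sqrt{t_{\rm hit}t_{\rm cov}})$ steps.*

**Theorem 1.4 (informal; formal version: Theorem 6.2).** *There are lazy, reversible, transitive base chains with $t_{\rm hit}=o(t_{\rm cov})$ for which the window has order $\sqrt{t_{\rm hit}t_{\rm cov}}$.*

| Base chain | Conclusion | Source |
|---|---|---|
| $\mathbb Z_n^2$ | cutoff at $t_{\rm cov}$ | Peres and Revelle (2004) |
| $\mathbb Z_n^d$ for $d\ge3$, and other locally transient families | cutoff at $t_{\rm cov}/2$ | Miller and Peres (2012) |
| Thin three-dimensional tori | cutoff at intermediate times | Dembo et al. (2019) |
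| Transient or strongly recurrent fractals | cutoff or no cutoff, respectively | Dembo et al. (2018) |
| Any lazy reversible chain | cutoff iff $t_{\rm hit}=o(t_{\rm cov})$ | Corollary 5.3, Theorem 6.1 |
| Any irreducible aperiodic chain | cutoff if $t_{\rm hit}+t_{\rm mix}=o(t_{\rm cov})$ | Corollary 5.3 |

*Table 1: Total variation cutoff for lamplighter chains. Here $t_{\rm mix}$ is the mixing time of the base chain.*

## 2 Related Work

Häggström and Jonasson (1997) studied lamplighters over cycles and complete graphs. The earlier papers in Table 1 locate the cutoff for their families, which our general argument does not do. Miller and Peres (2012) also treat the lamps-only problem under their hypotheses.

The product condition characterizes total variation cutoff for birth-and-death chains (Ding, Lubetzky and Peres, 2010), walks on trees (Basu, Hermon and Peres, 2017) and exclusion with reservoirs (Salez, 2023). For reversible chains it characterizes $L^p$ cutoff when $p>1$ (Chen and Saloff-Coste, 2008). Salez (2024) gives a criterion under non-negative curvature. We know of no earlier characterization for lamplighters over general base graphs, even vertex-transitive ones.

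Aldous (1991) proved concentration of cover times for general chains. Exponential tails for reversible chains were obtained by Zhai (2018), following Ding, Lee and Peres (2012) and Ding (2014). These works use the Gaussian free field, which also identifies the mean. Theorem 4.1 gives tails of the same form around the mean, without reversibility and for every increasing property. The use of the expected remaining time as a potential appears in Aldous (2016).

Tables of pre-drawn outcomes go back at least to Billingsley (1961). Lemma A.2 is a variant of a known Fourier bound on what a sparse random set of coordinates reveals (Schramm and Steif, 2010; Galicza and Pete, 2024).

## 3 Preliminaries

Let $(X_t)_{t\ge0}$ be an irreducible chain on a finite set $V$ with $|V|\ge2$. Its transition matrix is $P$ and its stationary law is $\pi$. It is *lazy* if $P(x,x)\ge1/2$ for all $x$. Define

$$\tau_v=\min\{t\ge0:X_t=v\},\qquad U_t=V\setminus\{X_0,\dots,X_t\},\qquad \tau_{\rm cov}=\min\{t:U_t=\emptyset\}.$$

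Put $t_{\rm hit}=\max_{x,v}\mathbb E_x\tau_v$ and $t_{\rm cov}=\max_x\mathbb E_x\tau_{\rm cov}$, so that $1\le t_{\rm hit}\le t_{\rm cov}$. Let $\delta(r)=\max_x\|P^r(x,\cdot)-\pi\|_{\rm TV}$. For aperiodic $P$, let $t_{\rm mix}=\min\{r\ge1:\delta(r)\le1/4\}$. Logarithms are natural unless a base is shown.

We use four standard facts. The first follows from Markov's inequality and the Markov property. The others are in Levin and Peres (2017, Chapters 4 and 10).

- **(F1)** $\mathbb P_x(\tau_v>j\lfloor 2t_{\rm hit}\rfloor)\le2^{-j}$ for all $x,v$ and integers $j\ge1$.
- **(F2)** $\delta(jt_{\rm mix})\le2^{-j}$ for integers $j\ge1$.
- **(F3)** $t_{\rm hit}\le2\max_v\mathbb E_\pi\tau_v$.
- **(F4)** If $P$ is lazy and reversible, then $t_{\rm mix}\le2t_{\rm hit}+1\le3t_{\rm hit}$.

**The lamplighter chain.** Fix $k\ge2$. The state space is $\mathbb Z_k^V\times V$. From position $x$, the lamplighter draws $y\sim P(x,\cdot)$, resamples the lamps in $\{x,y\}$ independently and uniformly, and moves to $y$. Under the stationary law the lamps are uniform and the position is independent with law $\pi$.

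Let $d(t)$ be the total variation distance to stationarity from the worst starting state, and let

$$t^\diamond(\varepsilon)=\min\{t\ge1:d(t)\le\varepsilon\}.$$

A sequence of such chains has *cutoff* if $t^\diamond(\varepsilon)/t^\diamond(1-\varepsilon)\to1$ for every $\varepsilon\in(0,1/2)$. The value of $k$ may vary along the sequence. By translation invariance we take all lamps to start at $0$.

**The lamp table.** Let $(\xi_v)_{v\in V}$ be independent, uniform on $\mathbb Z_k$, and independent of $X$. Define

$$\sigma_t(v)=\begin{cases}\xi_v,&v\notin U_t,\\0,&v\in U_t.\end{cases}$$

For each fixed $t\ge1$, the pair $(\sigma_t,X_t)$ has the law of the lamplighter chain at time $t$.

Let $Z=\{v:\xi_v=0\}$ and let $\nu$ be its law, under which each vertex is included independently with probability $1/k$. The zero set of $\sigma_t$ is $Z\cup U_t$. Given this set and the path, the other lamps are independent and uniform on the nonzero values, as they are in equilibrium. Total variation distances can therefore be computed from zero sets. In particular, the distance of the lamps from uniform is

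$$\ell_x(t)=\big\|\mathbb P_x(Z\cup U_t\in\cdot)-\nu\big\|_{\rm TV},\qquad \ell(t)=\max_x\ell_x(t).$$

A family of sets is *increasing* if it is closed under taking supersets. A subset of $\mathbb Z_{\ge0}^V$ is increasing if it is closed under raising coordinates.

## 4 Observed-range setting

Let $N_t(v)=|\{0\le s\le t:X_s=v\}|$ be the visit counts.

**Theorem 4.1.** *Let $P$ be irreducible and let $\mathcal C\subseteq\mathbb Z_{\ge0}^V$ be nonempty and increasing. Fix $x\in V$, and put $T=\min\{t\ge0:N_t\in\mathcal C\}$ and $m=\mathbb E_xT$.*

*(a) For every real $a<1/t_{\rm hit}$,*
$$\mathbb E_xe^{aT}\le\exp\left(\frac{am}{1-a\,t_{\rm hit}}\right).$$

*(b) For every $\lambda>0$,*
$$\mathbb P_x\big(\sqrt T\ge\sqrt m+\sqrt{\lambda t_{\rm hit}}\big)\le e^{-\lambda},\qquad \mathbb P_x\big(\sqrt T\le\sqrt m-\sqrt{\lambda t_{\rm hit}}\big)\le e^{-\lambda}.$$

*Proof sketch.* Consider the expected remaining time as a function of the position and the counts. Replay from a first visit shows that the position affects it by at most $t_{\rm hit}$. It is therefore the sum of a decreasing predictable process and a process with values in $[0,t_{\rm hit}]$. This decomposition gives an explicit supermartingale. The full proof is in Appendix A.1.

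**Remark 4.1.** Expanding (a) at $a=0$ gives $\operatorname{Var}_xT\le2\,t_{\rm hit}\,\mathbb E_xT$. In particular, $\operatorname{Var}_x\tau_{\rm cov}\le2\,t_{\rm hit}t_{\rm cov}$ for every finite irreducible chain.

## 5 Lamps-only and full-chain settings

### 5.1 Lamps only

**Theorem 5.1.** *Let $P$ be irreducible, $x\in V$, $\varepsilon\in(0,1/2)$ and $\lambda=\log(4/\varepsilon)$. If $\ell_x(s)\le1-\varepsilon$, then $\ell_x(u)\le\varepsilon$ for every integer*
$$u\ge s+4\sqrt{\lambda t_{\rm hit}s}+23\lambda t_{\rm hit}.$$

The proof turns a test with advantage $\varepsilon$ at one time into a test with advantage above $1-\varepsilon$ at a slightly earlier time.

> **Algorithm 1: Replay-Test**
>
> **Input:** an observed zero set $B$, an increasing family $\mathcal A$, a run length $w$ and a margin $\varepsilon$.
>
> 1. Let $U'$ be the unvisited set of a $w$-step run from $x$, and let $Z'\sim\nu$ be independent of it.
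> 2. Averaging over $U'$ and $Z'$, compute
> $$F(B)=\mathbb P\big((B\cap U')\cup(Z'\setminus U')\in\mathcal A\big).\tag{1}$$
> 3. Declare "not uniform" if $F(B)>\nu(\mathcal A)+\varepsilon/4$.

*Proof sketch.* The optimal test $\mathcal A$ is increasing. Its outcome depends on both $Z$ and $U_t$, while Theorem 4.1 controls only $U_t$. A run whose length is a large multiple of $t_{\rm hit}$ refreshes each given lamp with high probability. As a result, $F(Z\cup U)$ is nearly constant in $Z$ for every fixed $U$. Its mean is increasing in $U$, so the time at which this mean crosses a given level is concentrated. The full proof is in Appendix A.2.

### 5.2 The full chain

**Theorem 5.2.** *Let $P$ be irreducible and aperiodic.*

*(a) For $\varepsilon\in(0,1/2)$ and $\lambda=\log(8/\varepsilon)$,*
$$t^\diamond(\varepsilon)-t^\diamond(1-\varepsilon)\le8\sqrt{\lambda\,t_{\rm hit}t_{\rm cov}}+25\lambda\,(t_{\rm hit}+t_{\rm mix}).$$

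*(b) The mixing time satisfies*
$$\tfrac12t_{\rm cov}-5\sqrt{t_{\rm hit}t_{\rm cov}}\le t^\diamond(1/4)\le t_{\rm cov}+7\sqrt{t_{\rm hit}t_{\rm cov}}+3t_{\rm mix}.$$

Part (b) is a quantitative form, for general base chains, of bounds of Peres and Revelle (2004).

**Corollary 5.3.** *If a sequence of irreducible aperiodic base chains satisfies $t_{\rm hit}+t_{\rm mix}=o(t_{\rm cov})$, then the lamplighter chains have cutoff. For lazy reversible base chains, $t_{\rm hit}=o(t_{\rm cov})$ suffices, and the window is $O(\sqrt{t_{\rm hit}t_{\rm cov}})$ for each fixed $\varepsilon$.*

*Proof.* Fix $\varepsilon\le1/4$. By Theorem 5.2, the interval $[t^\diamond(1-\varepsilon),t^\diamond(\varepsilon)]$ has length $o(t_{\rm cov})$. It contains $t^\diamond(1/4)\ge(1/2-o(1))t_{\rm cov}$, so the ratio of its endpoints tends to 1. Larger $\varepsilon$ follow by monotonicity. The second statement follows from (F4). ∎

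**Remark 5.1.** For lazy simple random walk on the complete binary tree with $n$ vertices, $t_{\rm hit}=O(n\log n)$ and $t_{\rm cov}\asymp n\log^2n$ (Levin and Peres, 2017, Chapter 11). These orders of magnitude alone now give lamplighter cutoff.

## 6 Lower bounds

The necessity of the product condition is known. We include a direct proof so that the equivalence is self-contained.

**Theorem 6.1.** *If $P$ is lazy and reversible, then $d(t)\ge\frac12e^{-4t/t_{\rm hit}}$ for all $t\ge1$. Consequently, cutoff over a sequence of such base chains implies $t_{\rm hit}=o(t_{\rm cov})$.*

To show that the window bound is sharp, take $V=\{1,\dots,n\}\times\{1,2\}$ and $k=2$. Call the second coordinate the *side*. With probability $1/2$ the chain holds. Otherwise it takes an *active step*: it resamples the first coordinate uniformly and, independently, changes side with probability $1/n$. This chain is lazy, reversible and transitive.

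**Theorem 6.2.** *This chain has $t_{\rm hit}\asymp n$ and $t_{\rm cov}\asymp n\log n$. If $c>0$ and $t=2n\log n+(2c+o(1))\,n\sqrt{\log n}$, then*
$$d(t)\longrightarrow\mathbb P(|G|>c),$$
*where $G$ is standard normal. Hence $t^\diamond(\varepsilon)-t^\diamond(1-\varepsilon)\asymp\sqrt{t_{\rm hit}t_{\rm cov}}$ for every fixed $\varepsilon\in(0,1/2)$.*

The lamps mix once both sides have received enough visits. The division of time between the sides fluctuates on the scale $n\sqrt{\log n}$, and this sets the window.

## 7 Conclusion

The product condition characterizes total variation cutoff for lamplighters over all lazy reversible base chains, and the general bound on the window has the optimal order. Two questions remain. Our argument places the cutoff between $t_{\rm cov}/2$ and $t_{\rm cov}$ but gives no formula for its location. It also relies on the optimal test being increasing, so it does not cover lamps that take one step of an arbitrary Markov chain at each visit.

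## References

- D. Aldous (1991). Threshold limits for cover times. *J. Theoret. Probab.* 4.
- D. Aldous (2016). Weak concentration for first passage percolation times, graph coverage times, and related increasing set-valued processes. *ALEA* 13.
- R. Basu, J. Hermon and Y. Peres (2017). Characterization of cutoff for reversible Markov chains. *Ann. Probab.* 45.
- P. Billingsley (1961). Statistical methods in Markov chains. *Ann. Math. Statist.* 32.
- G.-Y. Chen and L. Saloff-Coste (2008). The cutoff phenomenon for ergodic Markov processes. *Electron. J. Probab.* 13.
- A. Dembo, J. Ding, J. Miller and Y. Peres (2019). Cut-off for lamplighter chains on tori: dimension interpolation and phase transition. *Probab. Theory Related Fields* 173.
- A. Dembo, T. Kumagai and C. Nakamura (2018). Cutoff for lamplighter chains on fractals. *Electron. J. Probab.* 23.
- J. Ding (2014). Asymptotics of cover times via Gaussian free fields: bounded-degree graphs and general trees. *Ann. Probab.* 42.
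- J. Ding, J. R. Lee and Y. Peres (2012). Cover times, blanket times, and majorizing measures. *Ann. of Math.* 175.
- J. Ding, E. Lubetzky and Y. Peres (2010). Total variation cutoff in birth-and-death chains. *Probab. Theory Related Fields* 146.
- P. Galicza and G. Pete (2024). Sparse reconstruction in spin systems I: iid spins. *Israel J. Math.*
- O. Häggström and J. Jonasson (1997). Rates of convergence for lamplighter processes. *Stochastic Process. Appl.* 67.
- D. A. Levin and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.
- J. Miller and Y. Peres (2012). Uniformity of the uncovered set of random walk and cutoff for lamplighter chains. *Ann. Probab.* 40.
- Y. Peres and D. Revelle (2004). Mixing times for random walks on finite lamplighter groups. *Electron. J. Probab.* 9.
- N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
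- J. Salez (2023). Universality of cutoff for exclusion with reservoirs. *Ann. Probab.* 51.
- J. Salez (2024). Cutoff for non-negatively curved Markov chains. *J. Eur. Math. Soc.* 26.
- O. Schramm and J. Steif (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171.
- A. Zhai (2018). Exponential concentration of cover times. *Electron. J. Probab.* 23. arXiv:1407.7617.

## Appendix A: Proofs of the theorems

Throughout the appendices, $H=t_{\rm hit}$. The three lemmas stated here are proved in Appendix B.

### A.1 Observed-range setting: proof of Theorem 4.1

For $y\in V$ and $c\in\mathbb Z_{\ge0}^V$, define

$$h(y,c)=\mathbb E_y\min\{t\ge0:c+N_t\in\mathcal C\},\qquad g(c)=\min_yh(y,c).$$

These are finite because $P$ is irreducible and $\mathcal C$ is nonempty and increasing. Both are nonincreasing in $c$.

**Replay.** Start at $y$ and wait for the first visit to a state $z$. The trajectory from then on is a trajectory started at $z$, and discarding the earlier visits can only delay entry into $\mathcal C$. Hence $h(y,c)\le\mathbb E_y\tau_z+h(z,c)$. Choosing $z$ to minimize $h(z,c)$ gives

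$$0\le h(y,c)-g(c)\le H.\tag{2}$$

**Decomposition.** Let $(\mathcal F_t)$ be the natural filtration of $X$. Set $N_{-1}=0$ and

$$h_t=h(X_t,N_{t-1}),\qquad g_t=g(N_{t-1}),\qquad W_t=h_t-g_t.$$

By (2), $W_t\in[0,H]$. Also $h_0=m$ and $h_T=g_T=W_T=0$. The variable $g_{t+1}$ is $\mathcal F_t$-measurable and at most $g_t$.

On $\{t<T\}$, the Markov property gives $\mathbb E[h_{t+1}\mid\mathcal F_t]=h_t-1$. On that event, therefore,

$$\overline W_t:=\mathbb E[W_{t+1}\mid\mathcal F_t]=h_t-1-g_{t+1}\ge W_t-1,\qquad \overline W_t\in[0,H].\tag{3}$$

**Supermartingale.** Put $\theta=a/(1-aH)$. Then $1+\theta H=1/(1-aH)>0$ and $\theta-a=\theta^2H/(1+\theta H)$. The function $\psi(w)=(1+\theta w)e^{-\theta w}$ is positive on $[0,H]$, has $\psi(0)=1$, and satisfies

$$0\le-(\log\psi)'(w)=\frac{\theta^2w}{1+\theta w}\le\theta-a\qquad(0\le w\le H).$$

Thus $\psi\le1$ on $[0,H]$. By (3), $\psi(\overline W_t)\le e^{\theta-a}\psi(W_t)$ on $\{t<T\}$. Define

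$$Y_t=e^{at+\theta g_t}(1+\theta W_t)=e^{at+\theta h_t}\psi(W_t).$$

On $\{t<T\}$,

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]=e^{a(t+1)+\theta g_{t+1}}(1+\theta\overline W_t)=e^{a(t+1)+\theta(h_t-1)}\psi(\overline W_t)\le Y_t.$$

So $Y_{t\wedge T}$ is a nonnegative supermartingale. Since $Y_T=e^{aT}$ and $Y_0\le e^{\theta m}$, Fatou's lemma proves (a).

**Tails.** Part (b) is trivial if $m=0$. Otherwise, for $u>0$ take $a=(1-\sqrt{m/u})/H$. This has the sign of $u-m$, and

$$-au+\frac{am}{1-aH}=-\frac{(\sqrt u-\sqrt m)^2}{H}.$$

By Markov's inequality, $\exp(-(\sqrt u-\sqrt m)^2/H)$ bounds $\mathbb P_x(T\ge u)$ when $u\ge m$, and bounds $\mathbb P_x(T\le u)$ when $0<u\le m$. The case $u=0$ follows by letting $u\downarrow0$. This proves (b). ∎

### A.2 Lamps-only setting: proof of Theorem 5.1

**Lemma A.1 (increasing tests).**

*(a) For every $x$ and $t\ge0$ there is an increasing family $\mathcal A$ with $\ell_x(t)=\mathbb P_x(Z\cup U_t\in\mathcal A)-\nu(\mathcal A)$. Moreover, $\ell_x$ is nonincreasing and $\ell_x(t)\le\mathbb P_x(\tau_{\rm cov}>t)$.*

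*(b) For $t\ge1$, $\ell(t)\le d(t)$. For $t\ge0$ and $r\ge1$, $d(t+r)\le\ell(t)+\delta(r)$.*

**Lemma A.2 (smoothing).** *Let $U'$ be a random subset of $V$, independent of $Z$, with $\mathbb P(v\in U')\le q$ for every $v$. Define $F$ by (1), and put*
$$\varphi(U)=\mathbb P\big(Z\cup(U\cap U')\in\mathcal A\big).$$
*Then, for every fixed $U\subseteq V$,*
$$\mathbb E\,F(Z\cup U)=\varphi(U),\qquad\operatorname{Var}F(Z\cup U)\le q/4.$$

To prove the theorem, set

$$q=\varepsilon^3/16,\qquad w=\lfloor2H\rfloor\,\lceil\log_2(1/q)\rceil,\qquad t=\big\lceil(\sqrt s+2\sqrt{\lambda H})^2\big\rceil.$$

By (F1), $\mathbb P_y(\tau_v>w)\le q$ for all $y,v$. Since $\lceil\log_2(1/q)\rceil\le3\lambda/\log2$, we have $w\le9\lambda H$. As $\lambda H\ge1$,

$$t+2w\le s+4\sqrt{\lambda Hs}+23\lambda H.$$

Because $\ell_x$ is nonincreasing, it suffices to prove $\ell_x(t+2w)\le\varepsilon$. Suppose this fails. Lemma A.1(a) gives an increasing family $\mathcal A$ with

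$$\mathbb P_x(Z\cup U_{t+2w}\in\mathcal A)>\nu(\mathcal A)+\varepsilon.\tag{4}$$

**Step 1: replay the end of the trajectory.** Let $\rho=\min\{r\ge t:X_r=x\}$ and $U'=V\setminus\{X_\rho,\dots,X_{\rho+w}\}$. By the strong Markov property, $U'$ is independent of $(U_t,Z)$ and has the law used in Algorithm 1. In particular, $\mathbb P(v\in U')\le q$ for every $v$.

The function $\varphi$ of Lemma A.2 is increasing, and $\varphi(\emptyset)=\nu(\mathcal A)$. With probability at least $1-q$ we have $\rho\le t+w$, and then $U_{t+2w}\subseteq U_t\cap U'$. Since $\mathcal A$ is increasing, (4) gives

$$\mathbb E_x\varphi(U_t)>\nu(\mathcal A)+\varepsilon-q\ge\nu(\mathcal A)+3\varepsilon/4.$$

As $\varphi\le1$, it follows that

$$\mathbb P_x\big(\varphi(U_t)>\nu(\mathcal A)+\varepsilon/2\big)>\varepsilon/4=e^{-\lambda}.\tag{5}$$

**Step 2: move back in time.** Let

$$T=\min\{r\ge0:\varphi(U_r)\le\nu(\mathcal A)+\varepsilon/2\},\qquad m=\mathbb E_xT.$$

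The condition defining $T$ is an increasing property of the visit counts, and it holds once $V$ is covered. So Theorem 4.1 applies.

Inequality (5) says that $\mathbb P_x(T>t)>e^{-\lambda}$. The upper tail bound therefore forces $\sqrt t<\sqrt m+\sqrt{\lambda H}$. Hence

$$\sqrt s\le\sqrt t-2\sqrt{\lambda H}<\sqrt m-\sqrt{\lambda H}.$$

The lower tail bound now gives $\mathbb P_x(T\le s)\le\varepsilon/4$. Equivalently,

$$\mathbb P_x\big(\varphi(U_s)>\nu(\mathcal A)+\varepsilon/2\big)\ge1-\varepsilon/4.\tag{6}$$

**Step 3: apply Replay-Test at time $s$.** Let $\mathcal B=\{B:F(B)>\nu(\mathcal A)+\varepsilon/4\}$. By Lemma A.2 and Chebyshev's inequality, for every fixed $U$,

$$\mathbb P\big(|F(Z\cup U)-\varphi(U)|\ge\varepsilon/4\big)\le4q/\varepsilon^2=\varepsilon/4.\tag{7}$$

Taking $U=\emptyset$ gives $\nu(\mathcal B)\le\varepsilon/4$. Since $Z$ is independent of $U_s$, (6) and (7) give $\mathbb P_x(Z\cup U_s\in\mathcal B)\ge1-\varepsilon/2$. Thus $\ell_x(s)\ge1-3\varepsilon/4$, contrary to the hypothesis. ∎

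### A.3 Full-chain setting: proof of Theorem 5.2

**Part (a).** Let $s=t^\diamond(1-\varepsilon)$. Lemma A.1 and Markov's inequality give $d(\lfloor4t_{\rm cov}\rfloor+t_{\rm mix})\le1/2$. Hence $s\le4t_{\rm cov}+t_{\rm mix}$.

We also have $\ell(s)\le d(s)\le1-\varepsilon/2$. Theorem 5.1, applied with $\varepsilon/2$ at every starting point, gives $\ell(u)\le\varepsilon/2$ for

$$u=\big\lceil s+4\sqrt{\lambda Hs}+23\lambda H\big\rceil.$$

By (F2), $\delta(r)\le\varepsilon/2$ for $r=\lceil\log_2(2/\varepsilon)\rceil t_{\rm mix}\le2\lambda t_{\rm mix}$. Lemma A.1(b) then gives $t^\diamond(\varepsilon)\le u+r$. Finally,

$$4\sqrt{\lambda Hs}\le8\sqrt{\lambda Ht_{\rm cov}}+2\lambda H+2t_{\rm mix}.$$

Therefore $u+r-s\le8\sqrt{\lambda Ht_{\rm cov}}+25\lambda H+(2\lambda+3)t_{\rm mix}$, which implies (a).

**Part (b), upper bound.** Let $t=\lfloor(\sqrt{t_{\rm cov}}+\sqrt{3H})^2\rfloor$. Since $H\le t_{\rm cov}$, we have $t\le t_{\rm cov}+7\sqrt{Ht_{\rm cov}}$. Lemma A.1(a) and Theorem 4.1 give $\ell(t)\le e^{-3}<1/8$. By Lemma A.1(b) and (F2), $d(t+3t_{\rm mix})\le1/4$.

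**Part (b), lower bound.** The next lemma is a form of the standard comparison between separation and total variation.

**Lemma A.3.** *Let $U$ and $U'$ be independent copies of $U_s$ under $\mathbb P_x$. If $\ell_x(s)\le1/4$, then $\mathbb P(U\cap U'=\emptyset)\ge1/4$.*

Take $s=t^\diamond(1/4)$ and choose $x$ with $\mathbb E_x\tau_{\rm cov}=t_{\rm cov}$. Run for $s$ steps, wait until the chain is at $x$, and run for $s$ more steps. The two runs are independent, and the wait exceeds $8H$ with probability at most $1/8$. By Lemma A.3,

$$\mathbb P_x(\tau_{\rm cov}\le2s+8H)\ge1/8>e^{-3}.$$

Theorem 4.1 then forces $\sqrt{2s+8H}>\sqrt{t_{\rm cov}}-\sqrt{3H}$. If $t_{\rm cov}\ge3H$, squaring gives

$$s\ge\tfrac12t_{\rm cov}-\sqrt{3Ht_{\rm cov}}-\tfrac52H\ge\tfrac12t_{\rm cov}-5\sqrt{Ht_{\rm cov}}.$$

If $t_{\rm cov}<3H$, the claimed lower bound is negative. ∎

### A.4 Proofs of the lower bounds

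**Proof of Theorem 6.1.** By (F3), choose $v$ with $\mathbb E_\pi\tau_v\ge H/2$. Let $Q$ be the restriction of $P$ to $V\setminus\{v\}$, and let $\gamma<1$ be its spectral radius.

By reversibility, $Q$ is self-adjoint in $L^2(\pi)$. Hence $\mathbb P_\pi(\tau_v>t)=\langle1,Q^t1\rangle_\pi\le\gamma^t$. Summing over $t\ge0$ gives $\gamma\ge1-2/H$, and laziness gives $\gamma\ge1/2$. Using the first bound when $H\ge4$ and the second otherwise, we obtain $\gamma\ge e^{-4/H}$.

Some row sum of $Q^t$ is at least $\gamma^t$, so $\mathbb P_x(\tau_v>t)\ge\gamma^t$ for some $x$. From that start, the lamp at $v$ is zero at time $t$ with probability at least $1/k+(1-1/k)\gamma^t$. Thus $d(t)\ge\frac12e^{-4t/H}$.

It follows that $t^\diamond(\varepsilon)\ge(H/4)\log(1/(2\varepsilon))$. Theorem 5.2(b) and (F4) give $t^\diamond(1/4)\le17t_{\rm cov}$. Under cutoff, therefore,

$$\limsup\frac{H}{t_{\rm cov}}\le\frac{68}{\log(1/(2\varepsilon))}$$

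for every $\varepsilon\le1/4$. Letting $\varepsilon\to0$ finishes the proof. ∎

**Proof of Theorem 6.2.** Each step enters a given new vertex with probability at most $1/n$. From any start, a run of $8n$ steps hits a given vertex with probability bounded away from zero. Hence $H\asymp n$. The coupon collector bound gives $t_{\rm cov}=\Omega(n\log n)$, and (F1) with a union bound gives $t_{\rm cov}=O(n\log n)$.

*Time spent on each side.* Let $M_i$ count the active steps up to time $t$ that end on side $i$. Then

$$M_1+M_2=n\log n+(c+o_{\mathbb P}(1))\,n\sqrt{\log n}.$$

Measured in active steps, the sojourns on a side are independent geometric variables of mean $n$. Up to an error $O_{\mathbb P}(n)$, the quantity $M_1-M_2$ is a sum of $(1/2+o_{\mathbb P}(1))\log n$ differences of consecutive sojourns. These differences are independent and centered, with variance $(2+o(1))n^2$ and third absolute moment $O(n^3)$. Lyapunov's central limit theorem applies, and Kolmogorov's maximal inequality handles the random number of terms. Thus $(M_1-M_2)/(n\sqrt{\log n})\Rightarrow G$, and

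$$\frac{\min(M_1,M_2)-\frac12n\log n}{\frac12n\sqrt{\log n}}\Rightarrow c-|G|.\tag{8}$$

Condition on which steps are active and on the sequence of sides. The lamps on the two sides are then independent, and side $i$ has received $M_i$ refreshes at independent uniform locations. The starting vertex is also refreshed. Write $U$ for the unvisited part of side $i$, and put $b=(\log n)^{1/4}$.

*A side with many visits.* Suppose $M_i\ge\frac12n\log n+bn$. The lamps on side $i$ have density $\mathbb E[2^{|U|}\mathbf 1\{\sigma=0\text{ on }U\}]$ with respect to the uniform law. As in Miller and Peres (2012), its second moment can be written using an independent copy $U'$ of $U$:

$$\mathbb E\,2^{|U\cap U'|}=\sum_I\mathbb P(I\subseteq U)^2\le\sum_{j=0}^n\binom nje^{-2jM_i/n}\le\exp(e^{-2b})\to1.$$

So these lamps are within $o(1)$ of uniform in total variation.

*A side with few visits.* Suppose $M_i\le\frac12n\log n-bn$. Then

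$$\mathbb E|U|\ge(n-1)(1-1/n)^{M_i}\ge(1-o(1))e^b\sqrt n.$$

The events $\{v\in U\}$ are negatively correlated, so $\operatorname{Var}|U|\le\mathbb E|U|$. The number of zeros on side $i$ is $n/2+|U|/2+O_{\mathbb P}(\sqrt n)$. It exceeds $n/2+e^b\sqrt n/8$ with probability $1-o(1)$. Under the uniform law, the probability that either side exceeds this level is $o(1)$.

Since $b=o(\sqrt{\log n})$, the two cases and (8) give $\ell(t)\to\mathbb P(|G|>c)$. The upper bound uses convexity of total variation, and the lower bound uses the test just described. The same limit holds at time $t-r$ with $r=\lceil bn\rceil$. By (F2) and (F4), $\delta(r)\to0$. Lemma A.1(b) transfers the limit to $d(t)$. ∎

## Appendix B: Proofs of the lemmas

### B.1 Proof of Lemma A.1

For fixed $U,B\subseteq V$,

$$\mathbb P(Z\cup U=B)=\nu(B)\,k^{|U|}\,\mathbf 1\{U\subseteq B\}.\tag{9}$$

**(a)** By (9), the density of $Z\cup U_t$ with respect to $\nu$ is $B\mapsto\mathbb E_x[k^{|U_t|}\mathbf 1\{U_t\subseteq B\}]$. This is increasing in $B$. The family $\mathcal A$ on which it exceeds 1 is therefore increasing, and it attains the total variation distance.

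For $s\le t$ we have $U_t\subseteq U_s$, so the same family shows $\ell_x(s)\ge\ell_x(t)$. Finally, $Z\cup U_t=Z$ whenever $\tau_{\rm cov}\le t$, which gives the last bound.

**(b)** The first inequality follows by projecting onto the lamps. For the second, fix the start $x$ and define, for each $y\in V$,

$$\mathcal A_y=\Big\{B:\mathbb E_x\big[k^{|U_{t+r}|}\mathbf 1\{U_{t+r}\subseteq B,\ X_{t+r}=y\}\big]>\pi(y)\Big\}.$$

Each $\mathcal A_y$ is increasing. By (9), the distance of the full chain from equilibrium at time $t+r$ equals

$$\mathbb P_x\big(Z\cup U_{t+r}\in\mathcal A_{X_{t+r}}\big)-\sum_y\pi(y)\nu(\mathcal A_y).$$

Replacing $U_{t+r}$ by the larger set $U_t$ can only increase the first term. Given $Z$ and $X_0,\dots,X_t$, the law of $X_{t+r}$ is within $\delta(r)$ of $\pi$. The distance is therefore at most

$$\delta(r)+\sum_y\pi(y)\big[\mathbb P_x(Z\cup U_t\in\mathcal A_y)-\nu(\mathcal A_y)\big]\le\delta(r)+\ell_x(t).\qquad∎$$

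### B.2 Proof of Lemma A.2

Fix $U$. For $S\subseteq V$, define

$$f_S(Z)=\mathbb P_{Z'}\Big((Z\cap S)\cup(Z'\setminus S)\cup(U\cap S)\in\mathcal A\Big).$$

Then $f(Z):=F(Z\cup U)=\mathbb E_{U'}f_{U'}(Z)$. For every $S$, the set $(Z\cap S)\cup(Z'\setminus S)$ has law $\nu$. Hence $\mathbb Ef(Z)=\varphi(U)$.

Expand in the orthonormal basis of $L^2(\nu)$ given by

$$\chi_I(Z)=\prod_{v\in I}\frac{k\mathbf 1\{v\in Z\}-1}{\sqrt{k-1}},\qquad I\subseteq V.$$

The function $f_S$ depends only on $Z\cap S$, so $\widehat f_S(I)=0$ unless $I\subseteq S$. For $I\ne\emptyset$, the Cauchy–Schwarz inequality gives

$$\widehat f(I)^2=\Big(\mathbb E\big[\mathbf 1\{I\subseteq U'\}\,\widehat f_{U'}(I)\big]\Big)^2\le q\,\mathbb E\,\widehat f_{U'}(I)^2.$$

Summing over nonempty $I$ gives $\operatorname{Var}f\le q\,\mathbb E_{U'}\operatorname{Var}_Zf_{U'}$. Each $f_S$ takes values in $[0,1]$, so this is at most $q/4$. ∎

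### B.3 Proof of Lemma A.3

Let $\sigma$ be uniform on $\mathbb Z_k^V$. With respect to its law, the lamps at time $s$ have density

$$f(\sigma)=\mathbb E_U\big[k^{|U|}\mathbf 1\{\sigma=0\text{ on }U\}\big].$$

Let $\widetilde f(\sigma)=f(\sigma-\mathbf 1)$, where $\mathbf 1$ is the all-ones configuration. The event that $\sigma=0$ on $U$ and $\sigma=1$ on $U'$ has probability $k^{-|U|-|U'|}$ if the two sets are disjoint, and probability zero otherwise. Therefore

$$\mathbb P(U\cap U'=\emptyset)=\mathbb E_\sigma[f\widetilde f]\ge\big(\mathbb E_\sigma\min(f,\widetilde f)\big)^2.$$

Both laws are within $1/4$ of uniform in total variation, so they are within $1/2$ of each other. Hence $\mathbb E_\sigma\min(f,\widetilde f)\ge1/2$. ∎
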